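# The Price of Tit-for-Tat in Multi-Hop Fog Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-hop fog computing among selfish devices has been optimized under a tit-for-tat rule, by which each device must spend as much energy on others as others spend on it. This paper asks what the rule itself costs, assuming linear energy costs, a strongly connected network, and a positive task rate at every device. We show that the rule can be met by make-work, i.e., by sending tasks around loops. It is then equivalent to making each device burn at least the energy that its own tasks cost. If links are symmetric and results are as large as tasks, the rule is feasible exactly when certain per-device energy caps are, and it costs at most three times as much as those caps. When link capacities do not bind, we determine the worst-case energy ratio with and without the rule, called its price, for every network. On networks of bidirectional links with equal costs, the price is exactly 3, even if exchanges involve at most three devices. On the same networks, the price of pairwise tit-for-tat is determined by hop distances and odd cycles. It is $2D+1$ on a bipartite network of diameter $D$, and at most 6 if every device lies on a triangle. Forbidding loops can make the ratio grow linearly in the number of devices, and makes feasibility NP-hard.**

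***Index Terms*—Fog computing, Selfish devices, Tit-for-tat, Routing loops, Energy efficiency**

## I. INTRODUCTION

Fog computing saves energy by moving tasks to the devices that process them most cheaply. Those devices need a reason to accept the tasks, and tit-for-tat is a common way to provide one. Lyu *et al.* [1] developed tit-for-tat for multi-hop networks. They measure help in joules, count both processing and relaying as help, and require every device to give as much as it receives. Their distributed algorithm is designed to approach the least energy compatible with this requirement.

That benchmark already contains the tit-for-tat constraint, so it does not reveal what the constraint costs. The question is particularly delicate over multiple hops. Useful work is limited by the supply of tasks, whereas the same bit can be relayed many times and earn credit each time.

Tit-for-tat constraints were built into stochastic network optimization by Neely and Golubchik [2], and applied to mobile file sharing in [3] and to single-hop offloading in [4]. The loss of throughput under a stricter constraint was observed by simulation in [3]. Credit schemes for multi-hop forwarding were studied in [5]–[7], with attention to pricing and to the evolution of balances. Pairwise and multilateral exchange of content were compared through their market equilibria in [8], and exchanges along short cycles were proposed in [9].

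Three ideas from other settings are related to ours. Colluding users have been observed to generate traffic in order to collect credit [10]. Burning a resource is a known substitute for payment [11]. Short cycles achieve the gains of unrestricted exchange in certain kidney exchange models [12]. We are not aware of earlier tight bounds on the energy cost of tit-for-tat in multi-hop networks, or of the observation that a cooperative, energy-minimizing schedule uses loops to satisfy it.

This paper provides such bounds for the model of [1], as specified in Section II. The contributions are as follows.

- Under arbitrary capacities, tit-for-tat is equivalent to a requirement that each device burn enough energy. If links are symmetric and results are as large as tasks, it is within a tight factor of 3 of a problem with per-device energy caps and no exchange of help.
- When link capacities do not bind, the price of tit-for-tat is exactly $1+\Gamma$, where $\Gamma$ is an explicit cycle ratio of the network. Exchanges among at most three devices have the same price.
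- In the same regime, we characterize the networks on which pairwise tit-for-tat has a finite price. We find that price exactly for bidirectional links of equal cost, and show that it can be exponential in the network size for unequal costs.
- If loops are forbidden, the energy ratio can exceed $(N-1)/4$ with $N$ devices, and feasibility is NP-hard. Both statements hold for identical tasks and equal arrival rates.

Table I lists some special cases.

**TABLE I. Price of tit-for-tat with equal link costs and non-binding link capacities**

| Network ($D$ is the diameter) | Global or three-way rule | Pairwise rule |
|---|---|---|
| Bidirectional and bipartite, e.g., trees and square grids | $3$ | $2D+1$ |
| Bidirectional, every device on a triangle | $3$ | $\min\{2D+1,\,6\}$ |
| One-way ring, $N\ge3$ | $N+1$ | $\infty$ |

Section II gives the model. Section III treats finite link capacities, and Section IV determines the prices. Section V solves a 20-device example in which every optimal schedule spends over half of its energy on loops. Section VI concludes.

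## II. SYSTEM MODEL

There are $N\ge2$ devices. Time is slotted, and all random quantities are bounded and i.i.d. across slots. Device $s$ generates divisible tasks at mean rate $\lambda_s>0$ bits per slot. Each of these bits needs $\rho_s>0$ CPU cycles and produces $\xi_s\ge0$ bits of results, which must return to $s$. Device $k$ has on average $F_k\ge0$ cycles per slot, at $\epsilon_k>0$ joules per cycle.

Each radio link has finitely many channel states, and we regard each usable state as a separate directed link. Link $\ell$ leads from a device $\ell^-$ to another device $\ell^+$. It costs the sender $w_\ell>0$ joules per bit, and has mean capacity $c_\ell>0$ bits per slot. The links form a strongly connected graph.

Only bits that are actually sent or processed are charged and credited. A policy is *stable* if all backlogs are $o(t)$ almost surely.

Let $b^s_\ell$ and $d^s_\ell$ be the rates of tasks and results of source $s$ on link $\ell$. Let $f^s_k$ be the rate at which $k$ processes task bits of $s$. Write $\operatorname{div}_k$ for outflow minus inflow at $k$. A *flow* is a nonnegative vector $x=(b,d,f)$ with

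$$\operatorname{div}_k b^s=\lambda_s\delta_{ks}-f^s_k,\qquad \operatorname{div}_k d^s=\xi_s(f^s_k-\lambda_s\delta_{ks}),\tag{1}$$

$$\sum_s\rho_sf^s_k\le F_k,\tag{2}$$

$$\sum_s(b^s_\ell+d^s_\ell)\le c_\ell,\tag{3}$$

and with $d^s_\ell=0$ whenever $\ell^-=s$.

The *help matrix* records the energy that $k$ spends on the data of $s$:

$$H_{ks}(x)=\epsilon_k\rho_sf^s_k+\sum_{\ell:\,\ell^-=k}w_\ell(b^s_\ell+d^s_\ell).\tag{4}$$

Its row sum $P_k$ is the energy consumed by device $k$. Its column sum $K_s$ is the cost of the tasks of $s$. The total energy is $E=\sum_kP_k=\sum_sK_s$. Device $k$ gives help $C_k=P_k-H_{kk}$ and receives help $S_k=K_k-H_{kk}$.

Let $\mathbf 1_{ab}$ be the matrix with a single unit entry, at $(a,b)$. We consider the following rules.

- The *global rule* of [1] is $S_k\le C_k$ for all $k$. Both sides have the same sum over $k$, so the rule is equivalent to $P_k=K_k$ for all $k$.
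- The *$\alpha$-rule*, for $0\le\alpha\le1$, is $\alpha S_k\le C_k$ for all $k$. It has the form used in [2], [3], with no free allowance.
- The *pairwise rule* is $H=H^{\mathsf T}$.
- The *three-way rule* requires $H$ to be a nonnegative combination of matrices $\mathbf 1_{aa}$, $\mathbf 1_{ab}+\mathbf 1_{ba}$ and $\mathbf 1_{ab}+\mathbf 1_{bc}+\mathbf 1_{ca}$. It implies the global rule.

Each rule is a closed convex cone $\mathcal R$ of nonnegative matrices that contains the nonnegative diagonal matrices.

## III. TIT-FOR-TAT UNDER FINITE LINK CAPACITIES

### A. Problem Statement

We minimize the time-average energy over stable policies whose time-averaged help matrix obeys the rule. The following variant of a standard reduction [13] shows that it suffices to study flows.

**Lemma 1.** *Under any stable policy, almost surely every limit point of the time-averaged rates is a flow. Conversely, for every flow $x$ there is a stable causal policy whose time-averaged help matrix converges almost surely to $H(x)$.*

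*Proof.* See Appendix A. □

The problem is therefore the linear program

$$E_{\mathcal R}=\min\{E(x): x\text{ is a flow},\ H(x)\in\mathcal R\},\tag{5}$$

with value $\infty$ if it is infeasible. We write $E_{\rm G}$ for its value under the global rule, which corresponds to problem P of [1]. We write $E_0$ for its value with no rule.

A *circulation* is a nonnegative vector $y$ on the links with zero divergence. It makes device $k$ burn

$$u_k(y)=\sum_{\ell:\,\ell^-=k}w_\ell y_\ell,$$

and its total energy is $|y|=\sum_ku_k(y)$. *Make-work* is a family $\mathbf y=(y^s)$ of circulations, where $y^s$ carries task data of $s$. It adds $H_{ks}(\mathbf y)=u_k(y^s)$ to the help matrix, and its energy is $|\mathbf y|=\sum_s|y^s|$.

A flow is *loop-free* if each $b^s$ is a sum of flows on simple paths from $s$, and each $d^s$ is a sum of flows on simple paths to $s$. By the flow decomposition theorem [14, Ch. 3], every flow is a loop-free flow plus circulations. Replacing circulating results by circulating tasks of the same source changes neither $H$ nor the link loads. We may thus write every flow as $x+\mathbf y$, with $x$ loop-free and $\mathbf y$ make-work.

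### B. Reformulation as Energy Burning

The first theorem shows that the owner of the circulating data can be left out of the optimization.

**Theorem 1.** *$E_{\rm G}$ is the minimum of $E(x)+|y|$ over loop-free flows $x$ and circulations $y$ that fit in the link capacity left by $x$ and satisfy*

$$P_k(x)+u_k(y)\ge K_k(x)\quad\text{for all }k.\tag{6}$$

*Proof.* Let $x+\mathbf y$ obey the global rule, and put $y=\sum_sy^s$. Then $P_k(x)+u_k(y)=K_k(x)+|y^k|$, which gives (6).

Conversely, let $(x,y)$ satisfy (6). The slacks in (6) sum to $|y|$. If $y=0$, they all vanish and $x$ obeys the rule. Otherwise, let $\theta_s$ be the slack of device $s$ divided by $|y|$, and put $y^s=\theta_sy$. The link loads are unchanged, and the tasks of $s$ now cost

$$K_s(x)+\theta_s|y|=P_s(x)+u_s(y).$$

This is the energy that $s$ consumes, so the global rule holds. □

A device in debt therefore need not do anything useful for its creditors. It only has to burn the amount that it owes.

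*Remark 1.* The rule does not compensate efficient devices. Suppose that $s$ has the smallest $\epsilon_s$ and helps anyone. Then $S_s=C_s>0$, so some of its data is transmitted, and $P_s=K_s>\epsilon_s\rho_s\lambda_s$. Device $s$ spends strictly more than local execution would cost it.

### C. Performance Analysis

Call a system *reciprocal* if its links come in opposite pairs $\ell,\bar\ell$ with equal costs and capacities, and $\xi_s=1$ for all $s$. The simulations of [1] also take $\xi_s=1$.

Let $R_k=\sum_{\ell:\,\ell^-=k}w_\ell c_\ell$ be the full radio power of device $k$. Let $E_{\rm cap}$ be the least energy of a flow that is subject to no rule but satisfies the caps

$$K_k\le R_k+\epsilon_k\sum_s\rho_sf^s_k\quad\text{for all }k.\tag{7}$$

The cap says that the tasks of $k$ cost no more than its processor consumes plus what its radio could consume.

**Theorem 2.** *In every reciprocal system, whatever the loads and capacities,*

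$$E_{\rm cap}\le E_{\rm G}\le3E_{\rm cap}.\tag{8}$$

*In particular, the global rule is feasible if and only if the caps are. If some optimum without a rule satisfies (7), then $E_{\rm G}\le3E_0$.*

*Proof.* The right side of (7) is at least $P_k$. The global rule gives $K_k=P_k$, and hence implies (7). This proves the first inequality.

Let $x$ attain $E_{\rm cap}$. Deleting circulations lowers $K$ and preserves $f$, so $x$ is loop-free. Define its mirror image by $\tilde b^s_\ell=d^s_{\bar\ell}$, $\tilde d^s_\ell=b^s_{\bar\ell}$ and $\tilde f=f$. By reciprocity, this is a loop-free flow with the same $K$. Replace $x$ by the average of the two flows. The energy and (7) are preserved, and the spare capacities now satisfy $\sigma_\ell=\sigma_{\bar\ell}$.

Put

$$r_k=\sum_{\ell:\,\ell^-=k}w_\ell\sigma_\ell,\qquad \Delta_k=\max\{K_k-P_k,\,0\}.$$

The right side of (7) equals $P_k+r_k$, so $\Delta_k\le r_k$. Choose $\phi_k\in[0,1]$ with $\phi_kr_k=\Delta_k$, and set

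$$y_\ell=\max\{\phi_{\ell^-},\phi_{\ell^+}\}\,\sigma_\ell .$$

Since $y_\ell=y_{\bar\ell}\le\sigma_\ell$, this is a circulation that fits in the spare capacity. It satisfies $u_k(y)\ge\phi_kr_k=\Delta_k$, which is (6). Moreover,

$$|y|\le\sum_\ell(\phi_{\ell^-}+\phi_{\ell^+})w_\ell\sigma_\ell=2\sum_k\Delta_k\le2E(x).$$

Theorem 1 completes the proof. □

The constant 3 cannot be lowered. The instances in the proof of Lemma 2 below are reciprocal on bidirectional links of equal cost and equal, large capacity. For them $E_{\rm cap}=E_0$, and Theorem 3 shows that the ratio approaches 3.

## IV. PRICE OF TIT-FOR-TAT UNDER AMPLE LINK CAPACITIES

In this section, (3) is dropped while the processor limits (2) are kept. Scaling all $\lambda_s$ and $F_k$ by a small factor scales the optimal flows by that factor. The results therefore describe any network whose links are lightly loaded.

Fix the links and their costs. The *price* of a rule is

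$$\Pi(\mathcal R)=\sup\frac{E_{\mathcal R}}{E_0},\tag{9}$$

where the supremum is over all $(\lambda,\rho,\xi,\epsilon,F)$ with $E_0<\infty$.

### A. Reduction to a Single Debt

Suppose that $i$ has spent one joule on $j\ne i$. The cost of settling this debt by make-work is

$$\tau_{ji}=\min\{|\mathbf y|:\ \mathbf 1_{ij}+H(\mathbf y)\in\mathcal R\},\tag{10}$$

with $\tau_{ji}=\infty$ if no make-work settles it.

**Lemma 2.** *For each of the rules, $\Pi(\mathcal R)=1+\max_{i\ne j}\tau_{ji}$.*

*Proof.* Let $x$ attain $E_0$. For each $i\ne j$, add $H_{ij}(x)$ times a minimizer of (10). The resulting help matrix is a diagonal matrix plus a nonnegative combination of elements of $\mathcal R$, so it lies in $\mathcal R$. The added energy is at most $E_0\max\tau_{ji}$. This proves the upper bound.

For the lower bound, fix $i\ne j$ and a large number $M$. Let all $\lambda_s$, $\xi_s$ and $\epsilon_k$ equal 1. Let $\rho_j=M$ and $F_i=M+N$, and let all other $\rho_s$ and $F_k$ equal 1.

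In a loop-free flow, each link carries at most 2 bits per slot for each source. The devices other than $i$ supply at most $N-1$ cycles per slot. Every loop-free flow therefore has

$$H(x)=M\,\mathbf 1_{ij}+O(1),$$

where the error is bounded in terms of the network alone. In particular, $E_0=M+O(1)$.

Suppose that $\Pi=\Pi(\mathcal R)$ is finite. For each $M$ there is then a flow $x_M+\mathbf y_M$ that obeys the rule and has $|\mathbf y_M|\le(\Pi-1)M+O(1)$. All link costs are positive, so $\mathbf y_M/M$ has a limit point $\mathbf y$. Since $\mathcal R$ is a closed cone, $\mathbf 1_{ij}+H(\mathbf y)\in\mathcal R$. Hence $\tau_{ji}\le|\mathbf y|\le\Pi-1$. □

### B. Global and Three-Way Exchange

For a simple directed cycle $\gamma$ through $j$, let $w(\gamma)$ be its total cost and $w_j(\gamma)$ the cost of its link leaving $j$. Define

$$\Gamma_j=\min_{\gamma\ni j}\frac{w(\gamma)}{w_j(\gamma)},\qquad\Gamma=\max_j\Gamma_j.\tag{11}$$

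Thus $\Gamma_j$ is the least energy that the network must burn in loops for $j$ to burn one joule.

**Theorem 3.** *With ample link capacities, the $\alpha$-rule has price $1+\alpha\Gamma$ on every network. The global rule and the three-way rule both have price $1+\Gamma$.*

*Proof.* We compute $\tau_{ji}$ and apply Lemma 2.

Under the $\alpha$-rule, $j$ has received at least one joule, so it must burn at least $\alpha$ in make-work. Decomposing the make-work into simple cycles gives $\tau_{ji}\ge\alpha\Gamma_j$. The three-way rule implies the global rule, so for it $\tau_{ji}\ge\Gamma_j$.

For the upper bounds, take a circulation $y$ on a cycle attaining $\Gamma_j$, scaled so that $u_j(y)=1$. Write $u(y)=e_j+v$, where $e_j$ is a unit vector. Then $v\ge0$, $v_j=0$ and $1+\sum_lv_l=\Gamma_j$.

Share $y$ among the sources in the proportions $\theta=(e_i+v)/\Gamma_j$, which sum to 1. This make-work has energy $\Gamma_j$. The resulting matrix $B=\mathbf 1_{ij}+u(y)\theta^{\mathsf T}$ satisfies

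$$\Gamma_jB=(\mathbf 1_{ij}+\mathbf 1_{ji})+\sum_lv_l(\mathbf 1_{ij}+\mathbf 1_{jl}+\mathbf 1_{li})+vv^{\mathsf T}.\tag{12}$$

The last term is symmetric and nonnegative. Hence $B$ obeys the three-way rule, and therefore also the global rule.

Finally, scale the make-work by $\alpha$. The new matrix $H$ satisfies $\alpha B\le H\le B$ entrywise, so

$$\alpha S_k(H)\le\alpha S_k(B)=\alpha C_k(B)\le C_k(H).$$

Thus $H$ obeys the $\alpha$-rule, at cost $\alpha\Gamma_j$. □

Suppose that every link has an opposite link costing at most $\kappa$ times as much. Then $\Gamma\le1+\kappa$, and the global rule has price at most $2+\kappa$, regardless of the size of the network.

If all links have equal cost, $\Gamma_j$ is the length of the shortest directed cycle through $j$. The price is then exactly 3 for bidirectional links, and $N+1$ on a one-way ring.

### C. Pairwise Exchange

The pairwise rule needs no third-party balances, but it makes debts harder to settle. When a debtor bounces its creditor's data off a neighbor, that neighbor also does work for the creditor. One debt is thereby replaced by another.

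For bidirectional links, let $h(i,j)$ be the hop distance. Let $g_j$ be the length of the shortest odd closed walk through $j$, with $g_j=\infty$ in a bipartite network.

**Theorem 4.** *With ample link capacities, the pairwise price $\Pi_2$ has the following properties.*

*(a) If every link has an opposite link of the same cost, then*

$$\Pi_2\le1+\max_{i\ne j}\ \min\{2h(i,j),\ 2g_j-1,\ 2g_i+1\}.\tag{13}$$

*Equality holds if, in addition, all links have the same cost.*

*(b) For every $\kappa\ge1$ and $m\ge1$, there is a line of $2m+1$ devices whose opposite links differ in cost by a factor $\kappa$ and on which $\Pi_2\ge1+2\kappa^m$.*

*(c) On any network, $\Pi_2$ is finite if and only if the vectors $u(y)$, over all circulations $y$, span a space of dimension at least $N-1$.*

*Proof.* We prove (a) here, and (b) and (c) in Appendix B. Fix $i\ne j$.

Form a directed graph whose vertices are all ordered pairs $(a,b)$ of devices, including those with $a=b$. It has an arc $(a,b)\to(b,a')$ for every neighbor $a'$ of $a$. Let $L$ be the distance from $(j,i)$ to $(i,j)$ in this graph.

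*Step 1: the value of $L$.* A path from $(j,i)$ describes two tokens that move alternately through the network. They start at $j$ and $i$, and the token at $j$ moves first.

The path reaches $(i,j)$ after $2m$ arcs exactly when the tokens have exchanged places in $m$ steps each. The least such $m$ is $h(i,j)$.

It reaches $(i,j)$ after $2m+1$ arcs exactly when the tokens have made closed walks, of length $m+1$ at $j$ and of length $m$ at $i$. Closed walks of every even length exist, so the shortest possibilities are $m+1=g_j$ and $m=g_i$. Therefore

$$L=\min\{2h(i,j),\ 2g_j-1,\ 2g_i+1\}.$$

*Step 2: $\tau_{ji}\le L$.* Write $[a,b]=\mathbf 1_{ab}-\mathbf 1_{ba}$. For each arc $(a,b)\to(b,a')$ of a shortest path, bounce the data of $b$ between $a$ and $a'$, so that each of them burns $1/2$. This costs one joule and changes $H-H^{\mathsf T}$ by

$$\tfrac12\big([a,b]+[a',b]\big)=\tfrac12\big([a,b]-[b,a']\big).$$

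These changes telescope to $\frac12([j,i]-[i,j])=[j,i]$. This cancels the imbalance $[i,j]$ of the original debt.

*Step 3: a certificate.* Suppose that an antisymmetric matrix $Y$ satisfies

$$\sum_aY_{ab}\,u_a(y)\le|y|\quad\text{for every device }b\text{ and circulation }y.\tag{14}$$

If $\mathbf 1_{ij}+H(\mathbf y)$ is symmetric, its inner product with $Y$ is zero. By (14), that inner product is at most $Y_{ij}+|\mathbf y|$. Hence $\tau_{ji}\ge Y_{ji}$.

*Step 4: $\tau_{ji}\ge L$ when all links cost $w$.* We use an antisymmetrized shortest-path potential, a standard device for systems of two-variable inequalities [15]. Let $p(a,b)$ be the smaller of $L$ and the distance from $(a,b)$ to $(i,j)$. Put

$$Y_{ab}=p(a,b)-p(b,a),$$

so that $Y_{ji}=L$. For neighbors $a$ and $a'$,

$$Y_{ab}+Y_{a'b}=\big(p(a,b)-p(b,a')\big)+\big(p(a',b)-p(b,a)\big)\le2,$$

because each difference is taken along an arc. A circulation has equal inflow and outflow at each device, so

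$$\sum_aY_{ab}u_a(y)=\frac w2\sum_\ell y_\ell\,(Y_{\ell^-b}+Y_{\ell^+b})\le|y|.$$

This is (14). Lemma 2 now gives (a). □

Part (a) shows that parity matters. With equal link costs, pairwise tit-for-tat has price $4n-3$ on an $n\times n$ square grid. Adding enough links to put every device on a triangle lowers the price to at most 6.

Part (b) shows that a fixed asymmetry $\kappa>1$ can make the pairwise price exponential in $N$, on networks where the three-way price is at most $2+\kappa$.

### D. Loop-Free Exchange

One might try to remove the waste by allowing only loop-free flows in (5). This loses both the constant price and the tractability.

**Theorem 5.** *Restrict (5) to loop-free flows under the global rule. The following hold even with identical tasks, equal arrival rates, and ample bidirectional links of equal cost.*

*(a) For every $N\ge3$, there is a system in which local execution is feasible and the optimal energy exceeds $\frac{N-1}4E_0$.*

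*(b) Deciding feasibility is NP-hard.*

*Proof.* (a) Take a star with center $0$ and $n=N-1$ leaves. Let $\lambda_s=\rho_s=\xi_s=1$, let every link cost $\eta$, and let all processors be ample. A cycle costs 1 at the center and $n/2$ at a leaf. Processing everything at the center shows that $E_0\le N+2n\eta$.

Without loops, $K_0\le n/2+2\eta$. The rule gives $P_0=K_0$, so the center processes at most $n/2+2\eta$ bits per slot. The leaves process the rest, which costs at least $\frac n2(\frac n2+1-2\eta)$. As $\eta\to0$, the ratio of these two bounds tends to

$$\frac{n(n+2)}{4(n+1)}>\frac n4.$$

(b) We reduce from the Hamiltonian path problem [16]. Given a graph $G$ on $n$ vertices, make each vertex a device with no processing capacity. Add two devices $s$ and $t$ that have ample processors and are adjacent to all vertices of $G$. Let every link cost 1. For every device, let $\lambda=\xi=\epsilon=1$ and $\rho=3$.

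Under the global rule, the total help from $\{s,t\}$ to $G$ equals the total help from $G$ to $\{s,t\}$. The former is at least $4n$, because the tasks of each vertex cost 3 to process and 1 to send back.

The latter consists of relaying the tasks and results of $s$ and $t$, whose total rate is 4. Without loops, each vertex relays each such bit at most once. This help is therefore at most $4n$, and equality requires a simple path between $s$ and $t$ through all of $G$. Thus feasibility implies that $G$ has a Hamiltonian path.

Conversely, given such a path, let $s$ and $t$ process each other's tasks, and route these tasks and their results along the path. Let each vertex send half of its tasks directly to $s$ and half directly to $t$, with the results returning directly. Each vertex then gives and receives 4, and each of $s$ and $t$ gives and receives $2n+4$. □

## V. NUMERICAL RESULT

We solve one instance exactly. It is a star with a 4 GHz center and 19 leaves of 1 GHz, with no background load. The energy per cycle is the reciprocal of the clock rate. Every device generates 0.1 Mbit/s, with $\rho_s=2000$ and $\xi_s=1$, and transmits at 0.2 W. These values lie in the ranges simulated in [1]. The topology and the link rate of 10 Mbit/s are our choices.

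One Mbit then costs 0.5 J to process at the center, 2 J to process at a leaf, and 0.02 J per hop. Table II gives the optimal values.

**TABLE II. Power in the 20-device star (W)**

| Scheme | Total | Spent on loops | Spent by the center |
|---|---|---|---|
| Local execution | 3.850 | 0 | 0.050 |
| No rule | 1.076 | 0 | 1.038 |
| Global rule | 2.802 | 1.572 | 1.776 |
| Global rule, loop-free | 3.437 | 0 | 0.204 |

With no rule, the center processes everything.

Under the global rule, the leaves offload all their tasks to the center, and the center spreads its own tasks evenly over the leaves. The leaves then owe $1.9\times0.52-0.1\times2.02=0.786$ W. They settle this debt by bouncing the center's data, which burns 1.572 W. No link carries more than 2.2 Mbit/s.

In the loop-free solution, the center again offloads all its tasks, but the leaves offload only $0.202/0.52$ Mbit/s in total.

To verify optimality, fix $z\in[2,\,73/26]$. Weight the energy that the center spends on the leaves by $1+z$, the energy that the leaves spend on the center by $1-z$, and all other energy by 1. Under the global rule, the weighted total equals $E$. Checking the possible routes gives three bounds:

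- A loop-free route for one Mbit of a leaf has weight at least $0.02+0.52(1+z)$.
- A loop-free route for one Mbit of the center has weight at least $0.02+2.02(1-z)$.
- One joule of make-work has weight at least $1-z/2$.

Every flow that obeys the rule and has make-work energy $\mu$ therefore satisfies

$$E\ge2.802+\frac{z-2}{2}\,(1.572-\mu).\tag{15}$$

Taking $z=2$ proves that 2.802 is optimal. Taking $z=73/26$ and $\mu=0$ proves the loop-free value.

The choice $z=73/26$ also shows that $\mu\ge1.572-\frac{52}{21}(E-2.802)$. Consequently, any asymptotically optimal algorithm for this instance spends, in the limit, at least 56% of its energy on loops. This holds however fresh its information is. The optimum still saves 27% over local execution, so a comparison with that baseline would not expose the waste.

## VI. CONCLUSION

When relaying is credited in joules, tit-for-tat acts as a requirement to burn energy. With ample links, the price of the global rule is exactly $1+\Gamma$, and three-way exchanges attain the same price. For bidirectional links of equal cost, the pairwise price is set by distances and odd cycles. Loops cannot simply be forbidden, because the energy ratio then has no constant bound and feasibility becomes NP-hard.

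These results concern cooperative optima under linear energy costs and $o(t)$ backlogs. They do not address strategic deviations or deadlines, and the policy in Lemma 1 is centralized and knows the statistics. Two cases remain open: a counterpart of Theorem 2 for nonreciprocal systems, and a closed form for the pairwise price with unequal link costs.

## APPENDIX A

Each backlog equals its initial value plus cumulative inflow minus cumulative outflow. Divide by $t$, and apply the strong law of large numbers to the arrivals and capacities. Under a stable policy, every limit point of the average rates then satisfies (1)–(3). This proves the first claim of Lemma 1.

For the converse, assume as in Section III-A that the flow $x$ contains no circulating results. A *unit of reserve* places in every queue an amount equal to the outflow of that queue per slot under $x$.

One unit can be built from a fixed amount $\beta_s$ of fresh tasks of each source $s$, by a fixed finite sequence of transmissions and computations. Indeed, every task queue can be reached by strong connectivity. Every result queue with positive outflow lies on a result path of $x$, and that path starts at a device with $F_k>0$.

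The policy works in rounds. Round $n$ starts once round $n-1$ has ended and every source $s$ has generated $\lambda_sn(n+1)/2+\beta_sn$ bits in total. The round has three steps:

1. Build one more unit of reserve, so that $n$ units are in place.
2. Perform the transmissions and computations $nx$ in parallel, using only data in the reserve.
3. Add $n\lambda_s$ fresh bits to the reserve at each source $s$.

By (1), the round ends with the $n$ units restored.

Step 2 requires at most $nc_\ell$ bits of each link and $nF_k$ cycles of each processor. By Hoeffding's inequality, the probability that round $n$ lasts longer than $n+n^{2/3}$ slots is summable in $n$. By the Borel–Cantelli lemma, its duration satisfies $T_n\le n+o(n)$ almost surely.

By the strong law, the arrivals needed for round $n$ are present at a time $a_n=n^2/2+o(n^2)$. The round ends at a time $t_n$ with

$$a_n\le t_n\le\max_{m\le n}\,(a_m+T_m+\dots+T_n)=n^2/2+o(n^2).$$

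The work done by time $t_n$ is $x\,n(n+1)/2+O(n)$, and round $n$ contributes only $O(n)$. Hence the average rates converge to $x$, and all backlogs are $o(t)$. □

## APPENDIX B

*Proof of Theorem 4(b).* Number the devices $-m,\dots,m$ along the line. Let each link leaving $a$ cost $w_a=\kappa^{-|a|}$. Define the antisymmetric matrix

$$Y_{ab}=(-1)^{a+b}\,\kappa^{|a|+|b|-m}\,(\operatorname{sgn}a-\operatorname{sgn}b).$$

For neighbors $a$ and $a'$,

$$w_aY_{ab}+w_{a'}Y_{a'b}=(-1)^{a+b}\kappa^{|b|-m}(\operatorname{sgn}a-\operatorname{sgn}a').$$

This is zero unless $a$ or $a'$ is $0$, and in that case it is at most $1=w_0$. It is therefore always at most $w_a+w_{a'}$.

A circulation on a line carries equal rates in the two directions of each edge, so (14) holds. Step 3 of the proof of (a) does not depend on the link costs, and gives $\tau_{m,-m}\ge Y_{m,-m}=2\kappa^m$. Lemma 2 completes the proof. □

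*Proof of Theorem 4(c).* Let $W$ be the span of the vectors $u(y)$. Make-work changes $H-H^{\mathsf T}$ by

$$A(\mathbf y)=\sum_s\big(u(y^s)e_s^{\mathsf T}-e_su(y^s)^{\mathsf T}\big).$$

By Lemma 2, the price is finite exactly when every matrix $[j,i]$ has this form.

Suppose that $\dim W\le N-2$. Choose linearly independent vectors $p,q$ orthogonal to $W$. Then $p^{\mathsf T}A(\mathbf y)q=0$ for all $\mathbf y$, whereas $p^{\mathsf T}[j,i]\,q=p_jq_i-p_iq_j\ne0$ for some pair. The price is infinite.

Suppose that $\dim W\ge N-1$. Choose a basis of $\mathbb R^N$ with at most one vector outside $W$. The matrices $pq^{\mathsf T}-qp^{\mathsf T}$, over pairs of distinct basis vectors, span the antisymmetric matrices. In each pair we may take $p\in W$, so $p=u(y)$ for a signed circulation $y$. The choice $y^s=q_sy$ gives $A(\mathbf y)=pq^{\mathsf T}-qp^{\mathsf T}$. Thus every $[j,i]$ is obtained from signed circulations.

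It remains to make these circulations nonnegative. By strong connectivity, some circulation $y^*$ is positive on every link, and then $u^*=u(y^*)$ is positive at every device. The make-work $(u^*_sy^*)_s$ has the symmetric help matrix $u^*u^{*\mathsf T}$. Adding a large multiple of it makes every $y^s$ nonnegative and leaves $A(\mathbf y)$ unchanged. □
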